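# Structural sign herdability for arbitrary edge signs: a square-root degree threshold and bounds on the number of driver nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed network is structurally sign (SS) herdable if some choice of edge weights with the prescribed signs lets the inputs drive every state positive. We determine how much connectivity makes this possible for every choice of signs. Consider an input-connected digraph on $n$ nodes in which every non-driver node has at least $k$ in-neighbours, and let the weights of the directed edges be chosen independently. If $k\ge C\sqrt n$, for an absolute constant $C$, the network is SS herdable, even from a single leader. If $k\ge2000\ln^2n$, all but $40n/k$ nodes can be herded, and $O(n\ln^3n/k^2)$ additional driver nodes suffice to herd all of them. Conversely, for $1\le k\le\sqrt n/1000$ there are strongly connected networks in which inputs on any $n/(10^6k^2)$ nodes leave at least $n/(7k)$ nodes unherded. The threshold therefore has order $\sqrt n$. In the common range of $k$, the worst-case number of unherded nodes has order $n/k$, and the worst-case number of drivers is $n/k^2$ up to a factor $O(\ln^3n)$. Structural controllability can require $n-k-1$ drivers under the same degree assumption.

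## 1. Introduction

Herdability asks that all states of a linear system can be raised above a threshold at the same time [1,2]. It was proposed as a less demanding substitute for controllability, so a basic question is how many inputs it saves. For positive networks the answer is known: input connectivity suffices, and one leader herds any strongly connected network [1,3]. Negative edges destroy this conclusion. A leader with two followers, joined to them by edges of opposite signs, cannot herd both.

Work on signed networks has accordingly looked for favourable arrangements of signs. There are conditions on the signs of short walks [4], on structural balance [5] and on the layers of a tree [6]. Herdable subsets of out-branchings are described in [2]. Pradeep and Tripathy [7] introduced SS herdability, in which the signs are prescribed and the magnitudes are free. They observed that signed and layer dilations, which rule out herdability in directed trees, can be overcome when nodes are reached along several routes. They proposed a test based on layer-wise unisigned subgraphs, and later a sufficient condition for temporal networks [8].

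For structural controllability [9], the number of inputs is governed by a maximum matching [10], and its dependence on degrees in random networks is well studied [10,11]. We know of no earlier result that gives the order of the corresponding number for herding arbitrary signed digraphs. Starting from the observation in [7], we ask how many routes overcome *every* arrangement of signs.

Our contributions concern input-connected networks whose non-driver nodes have at least $k$ in-neighbours.

- *A degree threshold.* If $k\ge C\sqrt n$, the network is SS herdable, whatever its signs and wherever its inputs are (Theorem 1). This is a minimum-degree condition in the spirit of Dirac's theorem on Hamilton cycles.
- *Herding below the threshold.* If $k\ge2000\ln^2n$, the given inputs herd all but $40n/k$ nodes (Theorem 2).
- *The number of driver nodes.* In the same range, $O(n\ln^3n/k^2)$ additional drivers herd every node (Theorem 4).
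- *Lower bounds.* For $k\le\sqrt n/1000$, one family of networks shows that the first two results are optimal up to constants, and the third up to the logarithmic factor (Theorem 3).

Section 2 collects the background, and Section 3 states the problem. Section 4 develops a method for building herdable realizations piece by piece. Sections 5 and 6 give the results for fixed inputs and for additional drivers. Section 7 concludes, and the longer proofs are in the appendices.

## 2. Notation and Background

### 2.1 Notation and Graph Theory

We consider
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n. \tag{1}$$
A *network* $\mathcal G$ is a sign pattern for $(A,B)$, and a *realization* is a real pair with exactly that pattern. The node set is $V=\{1,\dots,n\}$. A nonzero entry $a_{vj}$ is an edge $j\to v$, with sign $\sigma_{vj}\in\{\pm1\}$. The set $N(v)$ of in-neighbours of $v$ excludes $v$ itself. We write $x(v)$ for the $v$-th entry of a vector, and $\ell=\ln n$.

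A node $v$ is a *driver* if some column of $B$ is a nonzero multiple of $e_v$. The case $B=e_1$ is that of a *single leader*. The network is *input-connected* if every node can be reached from a node whose row of $B$ is nonzero.

**Definition 1.** For an integer $1\le k<n$, a *$k$-network* is an input-connected network in which every non-driver node has at least $k$ in-neighbours.

### 2.2 Herdability

Let $\mathcal R(A,B)=\operatorname{Im}[B\ AB\ \cdots\ A^{n-1}B]$ be the reachable subspace. A set of nodes can be herded if and only if some vector of $\mathcal R(A,B)$ is positive on it [2, Theorem 1]. A network is *SS herdable* if some realization herds all of $V$ [7].

**Definition 2.** Let $\operatorname{miss}(\mathcal G)$ be the least number of nonpositive entries of a reachable vector, over all realizations. Let $\operatorname{drv}(\mathcal G)$ be the least number of nodes that must be made additional drivers for $\mathcal G$ to become SS herdable.

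Both numbers vanish exactly when $\mathcal G$ is SS herdable.

**Remark 1.** Changing the row of $A$ at a driver is a state feedback and leaves $\mathcal R(A,B)$ unchanged; see also [6, Proposition 7]. We may therefore change the edges entering a driver at will, including loops. In particular, we assume from now on that *every* node of a $k$-network has at least $k$ in-neighbours.

### 2.3 Auxiliary Results

We use four standard results.

- *Chernoff bounds.* If $X$ is a sum of independent indicators with mean $\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$. Also $\Pr(X\ge2\mu')\le e^{-\mu'/3}$ for $\mu'\ge\mu$.
- *Wendel's theorem* [12]. The probability that $r$ independent standard Gaussian vectors fail to positively span $\mathbb R^d$ is $2^{1-r}\sum_{i<d}\binom{r-1}{i}$. For $r\ge4d$, Hoeffding's inequality bounds this by $e^{-(r-1)/8}$.
- *Warren's theorem* [13]. If $M\ge N$, then $M$ real polynomials of degree at most $D$ in $N$ variables take at most $(4eDM/N)^N$ sign vectors in $\{\pm1\}^M$.
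- *Brunovský's theorem* [14]. After state feedback and changes of coordinates, a controllable pair with $b$ independent inputs is a direct sum of $b$ shift registers.

## 3. Motivation and Problem Statement

Large in-degrees do little for controllability.

**Example 1.** Take a complete digraph on $k+1$ nodes. Add $n-k-1$ nodes that receive edges from all of these and have no outgoing edges. Then $\operatorname{rank}A\le k+1$. One leader reaches a subspace of dimension at most $k+2$, and controllability needs at least $n-k-1$ drivers.

Additional routes can help herdability, but the existence of additional walks is not enough.

**Example 2.** Let node 1 be the leader. Take positive edges $1\to2$, $1\to3$, $2\to4$, a negative edge $3\to5$, and a positive loop at 1. Nodes 4 and 5 are reached by walks of every length at least two, so they can be sign-matched in different layers. As we read it, the test of [7, Theorem 2] accepts this network. By Remark 1, however, the loop can be deleted. In the resulting tree, every reachable vector has $x(4)x(5)\le0$. We therefore do not rely on that test.

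We study three questions, in the worst case over all topologies and signs.

- For which $k$ is every $k$-network SS herdable?
- For smaller $k$, how large can $\operatorname{miss}(\mathcal G)$ be?
- How large can $\operatorname{drv}(\mathcal G)$ be?

## 4. Designs in Arbitrary Networks

### 4.1 Orbits

A matrix is *admissible* if it vanishes off the edges and satisfies $\sigma_{vj}a_{vj}\ge0$ on them. An *orbit* of $A$ is a sequence $(x_t)_{t\ge0}$ with
$$x_t=Ax_{t+1}\qquad(t\ge0).$$
Every orbit lies in $\operatorname{Im}A^n$, on which $A$ is invertible. It is thus determined by $x_0$ and grows at most exponentially.

Orbits persist under perturbation. Let $\Gamma$ be the oriented boundary of an annulus about $0$ that contains the nonzero eigenvalues of $A$ in its interior. For real $A'$ near $A$, put
$$X_t(A')=\frac1{2\pi i}\oint_\Gamma\zeta^{-t}(\zeta I-A')^{-1}\,d\zeta. \tag{2}$$
These matrices are real and analytic in $A'$, and $A'X_{t+1}(A')=X_t(A')$. Hence $(X_t(A')w)_t$ is an orbit of $A'$ for every $w$. Every orbit of $A$ satisfies $x_t=X_t(A)x_0$.

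**Definition 3.** A *design* on $U\subseteq V$ is an admissible matrix whose rows and columns outside $U$ vanish, together with an orbit $x$. It is *positive* at $v$ if $x_0(v)>0$. It *serves* a node $v\in V$ if $\sigma_{vj}x_1(j)>0$ for some $j\in N(v)$.

A design does not involve the inputs. The next lemma restores them. Its first step is classical in structural controllability [9], and we include the argument.

**Lemma 1.** *Let $\mathcal G$ be input-connected. For every design, some realization herds, simultaneously, all drivers and all nodes at which the design is positive.*

*Proof.* Let the $N$ free entries of $(A,B)$ range over $\mathbb C$. Call a pair *bad* if $y^\top A=\lambda y^\top$ and $y^\top B=0$ for some $\lambda\ne0$ and $y\ne0$. Fix the support $J$ of $y$ and normalize one entry, so that $(\lambda,y)$ has $|J|$ parameters.

Each column of $[A\ B]$ with a free entry in a row of $J$ imposes one nontrivial affine equation, and different columns involve different unknowns. All columns in $J$ must be of this kind, because $\lambda y(j)\ne0$. Input connectivity supplies at least one more. The bad pairs thus lie in an algebraic set of dimension at most $N-1$.

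Given a design $(A,x)$, we can therefore choose a realization $(A',B')$ that is not bad, with $A'$ arbitrarily close to $A$. The map induced by $A'$ on $\mathbb R^n/\mathcal R(A',B')$ is nilpotent, so all orbits of $A'$ lie in $\mathcal R(A',B')$. In particular $X_0(A')x_0$ is reachable, and it is arbitrarily close to $x_0$. Finally, add a large multiple of $e_v$ for every driver $v$. $\square$

### 4.2 Extending a Design

A served node can take its positive value from the existing design. It is then free to carry a second signal, of either sign, on a separate scale.

**Lemma 2.** *Let $(A,x)$ and $(M,z)$ be designs on disjoint sets $U$ and $L$. For small $\varepsilon>0$ there is a design on $U\cup L$ whose rows and orbit on $U$ are those of $(A,x)$. Its orbit $x'$ satisfies, for $v\in L$ and each fixed $t\ge1$,*
$$\varepsilon^{t-1/2}x'_t(v)=z_t(v)+O(\sqrt\varepsilon).$$
*If $(A,x)$ serves $v\in L$, then also $x'_0(v)=1+O(\sqrt\varepsilon)$.*

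*Proof.* Choose an admissible $F$, with rows in $L$ and columns in $U$, such that $(Fx_1)(v)=1$ for every served $v\in L$. The matrix $A+F+\varepsilon M$ has the orbit
$$x'_t=x_t+\sum_{i\ge0}(\varepsilon M)^iFx_{t+1+i}+\varepsilon^{1/2-t}z_t.$$
The series converges for small $\varepsilon$ and equals $Fx_{t+1}+O(\varepsilon)$. Both estimates follow. $\square$

Taking $M=0$ and $z=0$ shows that served nodes can always be added to a design as positive nodes. The next lemma removes zero entries of $x_0$.

**Lemma 3.** *Let $x$ be an orbit of $A$, and suppose that*
$$y_t=Ay_{t+1}+Fx_{t+1}\qquad(t\ge0). \tag{3}$$
*For small $\eta$, the matrix $A+\eta F$ has an orbit equal to $x_t+\eta y_t+O(\eta^2)$ for each fixed $t$.*

*Proof.* The derivative $y'_t$ of $X_t(A+\eta F)x_0$ at $\eta=0$ satisfies (3). Thus $y-y'$ is an orbit of $A$. The required orbit is $X_t(A+\eta F)\big(x_0+\eta(y_0-y'_0)\big)$. $\square$

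A well-connected set of served nodes can herd many layers downstream of it.

**Lemma 4.** *Consider a design on $U$ and a set $L$ disjoint from $U$, partitioned into $L_0,\dots,L_h$. Let $r\ge\max\{4h+4,20\ell\}$. Suppose that*

1. *every node of $L_0$ is served and has at least $r$ in-neighbours in $L_0$;*
2. *for $b\ge1$, every node of $L_b$ has at least $r$ in-neighbours in $L_0\cup\dots\cup L_{b-1}$.*

*Then the design extends to $U\cup L$, unchanged on $U$. The extension is positive on $L$ and serves every node with at least $r$ in-neighbours in $L$.*

*Proof.* Put $d=h+1$, and give each $j\in L$ an independent standard Gaussian vector $w_j\in\mathbb R^d$. The statement mentions at most $2n$ sets of in-neighbours, each of size at least $r$. We have $2ne^{-(r-1)/8}<1$. By Wendel's theorem, we can fix the $w_j$ so that, for each such set $Y\subseteq N(v)$, the vectors $\sigma_{vj}w_j$ with $j\in Y$ positively span $\mathbb R^d$. This property survives small perturbations, positive rescaling of coordinates and deletion of coordinates.

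For $j\in L_0$, let $z_t(j)=w_j(t)$, with the coordinate index read modulo $d$. By positive spanning, $z$ is an orbit of an admissible matrix on $L_0$. Add this design by Lemma 2, and put $c_t=\varepsilon^{1/2-t}$. For small $\varepsilon$, a small change of the vectors $w_j$ with $j\in L_0$ gives
$$x_t(j)=c_tw_j(t)\qquad(1\le t\le d). \tag{4}$$

Suppose that $L_0,\dots,L_{b-1}$ have been added and satisfy (4) for $t\le d-b+1$. For $v\in L_b$, positive spanning provides an admissible row, reading only those layers, such that
$$\big(x_0(v),x_1(v),\dots,x_{d-b}(v)\big)=\big(1,c_1w_v(1),\dots,c_{d-b}w_v(d-b)\big).$$
This row defines $x_t(v)$ for all $t$, and the induction continues. After $h$ steps, (4) holds on $L$ for $t=1$. Positive spanning in the first coordinate gives the last assertion. $\square$

### 4.3 Relay Forests

A random set that meets every in-neighbourhood has size of order $n\ell/k$. To remove the logarithm, we feed such a set from a smaller one and repeat. Put
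$$p=1+\lceil\log_2(25\ell)\rceil.$$

**Lemma 5.** *Let $H\subseteq V$ have $m$ nodes. For each $v\in H$, retain a set $N(v)\subseteq H$ of exactly $\delta\ge600p\ell$ in-neighbours. Independently give each node a uniform sign $\tau$, and place it in at most one of the pools $P_1,\dots,P_p$, each with probability $q=100\ell/\delta$.*

*With probability at least $1-n^{-3}$, every $N(v)$ contains at most $200p\ell$ pool nodes, and there are sets $T_t\subseteq P_t$ such that:*

1. *each $v\in H$ has in-neighbours $j^+(v),j^-(v)\in T_1$, for which $\sigma_{vj}\tau(j)$ equals $+1$ and $-1$ respectively;*
2. *each $v\in T_t$ with $t<p$ has a parent $\pi(v)\in N(v)\cap T_{t+1}$ with $\sigma_{v\pi(v)}\tau(\pi(v))=\tau(v)$;*
3. *$|T_p|\le40m/\delta$.*

*Proof.* For given $v$, $t$ and $\epsilon\in\{\pm1\}$, the set of $j\in N(v)\cap P_t$ with $\sigma_{vj}\tau(j)=\epsilon$ has mean size $50\ell$. It has at least $25\ell$ elements, except with probability $n^{-6.25}$. Chernoff bounds also give $|P_t|\le2qm$ and the bound on pool nodes in $N(v)$. The total failure probability is less than $n^{-3}$.

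Each of these sets then occupies at least a fraction $1/g$ of its pool, where $g=8m/\delta$. Put $T_1=P_1$ and $a_t=|T_t|/g$, so that $a_1\le25\ell$.

Given $T_t$, sample $\lceil g\ln\max(a_t,1)\rceil$ elements of $P_{t+1}$ uniformly and independently. In expectation, at most $g$ nodes of $T_t$ have no suitable parent in the sample. Add a parent for each of them. Some outcome gives a set $T_{t+1}$ with
$$a_{t+1}\le2+\ln\max(a_t,1)\le2+a_t/2.$$
Hence $a_p\le4+2^{1-p}\cdot25\ell\le5$. $\square$

The edges $\pi(v)\to v$ form a forest whose roots are the nodes of $T_p$.

## 5. Degree Conditions for SS Herdability

Our main theorem shows that, above a square-root degree, input connectivity is the only requirement.

**Theorem 1.** *There is an absolute constant $C$ such that every $k$-network on $n$ nodes with $k\ge C\sqrt n$ is SS herdable.*

Appendix A contains the proof. Far below this degree, the same inputs still herd almost every node.

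**Theorem 2.** *Every $k$-network with $k\ge2000\ln^2n$ satisfies $\operatorname{miss}(\mathcal G)\le40n/k$.*

*Proof.* The hypothesis, together with $k<n$, implies $k\ge600p\ell$. Apply Lemma 5 with $H=V$ and $\delta=k$. By property 1, each root $s\in T_p$ can also be given a parent $\pi(s)\in T_1$ with $\sigma_{s\pi(s)}\tau(\pi(s))=\tau(s)$.

Let $A$ have entries $\sigma_{v\pi(v)}$ on all parent edges and zeros elsewhere. Reading indices modulo $p$, let $x_t$ equal $\tau$ on $T_t$ and zero elsewhere. Then $x$ is an orbit of $A$.

By property 1 again, there is an admissible $F$, with nonzero columns only in $T_1$, such that
$$Fx_1=\mathbf 1-A^p\mathbf 1.$$
Moreover, $Fx_t=0$ unless $t\equiv1\pmod p$. The $p$-periodic sequence with $y_t=A^{p-t}\mathbf 1$ for $1\le t\le p$ therefore satisfies (3), and $y_0=\mathbf 1$.

Lemma 3 gives a design with initial vector $x_0+\eta\mathbf 1+O(\eta^2)$. For small $\eta>0$ it is positive outside $T_p$. Lemma 1 completes the proof. $\square$

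Both theorems have the right order. The examples remain obstructed when many inputs are placed freely.

**Theorem 3.** *Let $1\le k\le\sqrt n/1000$. There is a strongly connected signed digraph on $n$ nodes, each with at least $k$ in-neighbours, with the following property. For every choice of weights and every $B$ with at most $n/(10^6k^2)$ nonzero rows, each reachable vector has at least $n/(7k)$ nonpositive entries.*

Appendix B contains the proof. It hangs long chains from a root of $k+1$ nodes, and shows that the root cannot generate the sign sequences that the chains demand.

**Remark 2.** Theorem 2 needs $k$ to grow with $n$. For fixed $k$, almost half the nodes can be missed.

To see this, start from a complete positive cluster of $2k$ nodes containing the leader. For each $k$-subset of a cluster, create a child cluster of $2k$ nodes that all receive positive edges from exactly that subset. Continue to depth $h$. Attach to each last cluster many sinks that receive edges from the whole cluster, half of them positively and half negatively.

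A reachable $x_0$ extends to a sequence satisfying $x_t=Ax_{t+1}$ away from the leader. Call a cluster at depth $j$ *unisigned* if $x_{h+1-j}$ is nonnegative or nonpositive on it. Every cluster above the last level has a unisigned child, and all children of a unisigned cluster are unisigned. The fraction of last clusters that are unisigned thus tends to one as $h\to\infty$, uniformly in the weights. Each of them misses at least half of its sinks.

## 6. SS Herdability with Multiple Driver Nodes

Making every missed node a driver gives $\operatorname{drv}(\mathcal G)\le\operatorname{miss}(\mathcal G)$. A careful placement gains almost another factor of $k$ over Theorem 2.

**Theorem 4.** *Every $k$-network with $k\ge2000\ln^2n$ satisfies*
$$\operatorname{drv}(\mathcal G)\le2\cdot10^6\,\frac{n\ln^3n}{k^2}.$$

Appendix C contains the proof. Together with Theorems 2 and 3, this gives the following worst-case bounds.

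**Corollary 1.** *Let $2000\ln^2n\le k\le\sqrt n/1000$. With maxima taken over all single-leader $k$-networks on $n$ nodes,*
$$\frac n{7k}\le\max\operatorname{miss}(\mathcal G)\le\frac{40n}k,$$
$$\Big\lfloor\frac n{10^6k^2}\Big\rfloor\le\max\operatorname{drv}(\mathcal G)\le2\cdot10^6\,\frac{n\ln^3n}{k^2}.$$

## 7. Conclusion

In input-connected digraphs, the minimum in-degree that guarantees SS herdability for all signs has order $\sqrt n$. In the range of Corollary 1, one leader misses $\Theta(n/k)$ nodes in the worst case, and about $n/k^2$ drivers are needed to miss none. Since controllability can need $n-k-1$ drivers, most of the saving known for positive networks survives arbitrary antagonistic interactions.

These are existence results for independently chosen directed weights. The constructions use widely separated scales and give no bound on control energy, and the constants are not optimized. It remains open whether the factor $\ln^3n$ in Theorem 4 can be removed, and how slowly $k$ may grow in Theorem 2.

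## Appendix A. Proof of Theorem 1

Since $C\sqrt n\le k<n$, a large $C$ lets us assume that $n$ is large and that $k\ge1000\sqrt n$. We first find well-connected sets that can serve their own nodes, and then apply Lemma 4.

We need a lemma on cycles. Its proof uses the standard minimal tight set argument of matching theory [18].

**Lemma 6.** *Let $D$ be a nonempty loopless digraph and $S$ a set of its nodes. Let $J$ be a maximal subset of $S$ that can be covered by node-disjoint cycles. There is a nonempty node set $X$ whose set $N_D(X)$ of in-neighbours satisfies*
$$N_D(X)\cap S\subseteq J,\qquad|N_D(X)\setminus X|\le|J|.$$

*Proof.* Form a bipartite graph with a row and a column for each node. Join row $v$ to the columns in $N_D(v)$, and also to column $v$ if $v\notin J$. Perfect matchings correspond to families of disjoint cycles covering $J$, so one exists.

Let $X$ be a minimal nonempty set of rows with exactly $|X|$ adjacent columns. Every nonempty proper subset of $X$ has more adjacent columns than rows. By Hall's theorem, every edge at a row of $X$ lies in a perfect matching. Hence, for each $j\in N_D(X)$, disjoint cycles cover $J\cup\{j\}$. Maximality of $J$ gives the first claim.

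The columns adjacent to $X$ include the disjoint sets $X\setminus J$ and $N_D(X)\setminus X$. This gives the second claim. $\square$

For nonempty $X\subseteq V$, let $\delta(X)=\min_{v\in X}|N(v)\cap X|$. Call $H$ a *core* if $\delta(H)\ge400\sqrt n$ and
$$\delta(X)-100\sqrt{|X|}\le\delta(H)-100\sqrt{|H|}\qquad(\emptyset\ne X\subseteq H). \tag{5}$$

**Lemma 7.** *Let $n$ be large, let $H$ be a core, and let $V_3$ contain each node of $H$ independently with probability $1/3$. With probability at least $1-n^{-2}$, some design on $H\setminus V_3$ is positive on $H\setminus V_3$ and serves all of $H$.*

*Proof.* Put $m=|H|$, $\delta=\delta(H)$ and $\theta=25\sqrt m$. Note that $\sqrt m\ge n^{1/4}$. For each $v\in H$, retain exactly $\delta$ in-neighbours in $H$, and write $N(v)$ for them. By (5):

$(\ast)$ Every nonempty $X\subseteq H$ with $|X|\le m/2$ contains a node $v$ with $|N(v)\setminus X|\ge\theta$.

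*Step 1: the forest.* Apply Lemma 5 to $H$ and put $S=T_p$. Then $|S|\le40m/\delta\le\sqrt m/10$. Let $\rho(v)\in S$ be the root of the tree containing $j^+(v)$. For $J\subseteq S$, put $M_J=\{v\in H:\rho(v)\in J\}$.

*Step 2: test sets.* Fix $J\subseteq S$. Starting from $M_J$, repeatedly delete a node that has at least $\theta$ in-neighbours outside the current set. Let $K_J$ be what remains.

If $K_J=\emptyset$, define the *test set* of $v\in M_J$ to be its in-neighbours outside the current set at the moment of its deletion.

If $K_J\ne\emptyset$, then $|K_J|>m/2$ by $(\ast)$. Repeated use of $(\ast)$ orders $H\setminus K_J$ so that every node has at least $\theta$ in-neighbours that are earlier or in $K_J$. Cut this order into consecutive blocks of size $\lceil\theta/2\rceil$, the last possibly smaller. There are $h\le\sqrt m/25+1$ blocks. The test set of a node in a block consists of its in-neighbours in $K_J$ and in earlier blocks. The test set of $v\in K_J$ is $N(v)\cap K_J$.

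We also count each $N(v)$ as a test set. Over all $J$, there are at most $2m2^{|S|}$ test sets. Each has at least $\theta/2$ nodes. Since $200p\ell\le\theta/4$ for large $n$, at least $\theta/4$ of these lie outside the pools.

*Step 3: a random partition.* Independently assign each node outside the pools to $V_3$ with probability $1/(3(1-pq))$, and otherwise to $V_1$ or $V_2$ with equal probabilities. Unconditionally, $V_3$ has the distribution in the statement. Since $pq\le1/6$, each of $V_1$ and $V_2$ has conditional probability at least $1/4$.

Put $r=\theta/32$. Every test set contains at least $r$ nodes of $V_1$ and at least $r$ nodes of $V_2$, except with probability
$$4m\,2^{\sqrt m/10}e^{-\theta/128}\le n^{-3}.$$
Fix such an outcome. For large $n$, we have $r>|S|$ and $r\ge\max\{4h+4,20\ell\}$.

*Step 4: choosing the roots.* Define a digraph $D$ on $V_1\cup S$. It has the edges $j\to v$ for $j\in N(v)\cap V_1$, and the edges $\rho(v)\to v$ for $v\in V_1$. Take $J$ and $X$ from Lemma 6, and put $I=X\cap V_1$.

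Each node of $X$ has more than $|J|$ in-neighbours in $V_1$, so $I\ne\emptyset$. Each $v\in I$ has $\rho(v)\in N_D(X)\cap S\subseteq J$, so $I\subseteq M_J$.

Suppose that $K_J=\emptyset$, and consider the first node of $I$ to be deleted. Its test set avoids $I$ and contains at least $r$ nodes of $V_1$. These all lie in $N_D(X)\setminus X$, which has at most $|J|<r$ elements. This is a contradiction, so $K_J\ne\emptyset$.

*Step 5: a design serving $M_J$.* Take disjoint cycles of $D$ covering $J$. By maximality, they contain no other node of $S$. Replace each edge $s\to v$ with $s\in J$ by the forest path from $s$ to $j^+(v)$, followed by the edge to $v$. Different trees are disjoint, so we obtain disjoint cycles of $\mathcal G$. Let $Z$ be their node set, and let $U$ be the union of $Z$ and the trees rooted in $J$.

Give the cycle and tree edges unit magnitude, and all other edges weight zero. Each node of $U$ then reads exactly one node. The matrix on $Z$ is a signed permutation, so any choice of $x_0$ on $Z$ determines an orbit on $U$. Choose $x_0=0$ at the non-root forest nodes of $Z$, and $x_0=1$ at its other nodes.

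If $w\in T_t$ has root $s\in J$, property 2 of Lemma 5 gives
$$x_i(w)=\tau(w)\tau(s)\,x_{i+p-t}(s). \tag{6}$$
Apply (6) along the cycle through $s$. The zero entries give $x_1(s)=\dots=x_{p-1}(s)=0$, and the entry $1$ at the next node $v$ gives $x_p(s)=\tau(s)$.

By (6) again, $x_0$ vanishes at all non-root forest nodes of $U$, and $x_1=\tau$ on $T_1\cap U$. Thus the design serves $M_J$.

*Step 6: serving $H$.* Apply Lemma 4 with $L=V_2$ and $L_0=K_J\cap V_2$. The other layers are the blocks of Step 2, intersected with $V_2$. We obtain a design on $U\cup V_2$ that serves all of $H$. It is positive except at the non-root forest nodes of $U$, where $x_0=0$.

*Step 7: removing the zeros.* We construct $F$ and $y$ satisfying (3). On $Z$, let the rows of $F$ vanish, and let $y$ be the orbit with $y_0=\mathbf 1$.

Treat the nodes $w\in U\setminus Z$ with parents before children. Choose an in-neighbour $j$ with $\sigma_{wj}x_1(j)>0$, and put
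$$y_t(w)=\sigma_{w\pi(w)}y_{t+1}(\pi(w))+f_w\sigma_{wj}x_{t+1}(j).$$
Here $f_w>0$ is chosen so large that $y_0(w)>0$, and $f_w\sigma_{wj}$ is the only nonzero entry in row $w$ of $F$.

On $V_2$, let the rows of $F$ vanish. There, (3) has the form $y_t=A'y_{t+1}+g_t$ with a known sequence $g$. Such an equation always has a solution. On the invertible part of $A'$, solve recursively for $y_{t+1}$. On the nilpotent part, use the finite sum $y_t=\sum_iA'^ig_{t+i}$.

Lemma 3 now gives a design that is positive on $U\cup V_2$ and still serves $H$. Add the remaining nodes of $H\setminus V_3$ by Lemma 2. The total failure probability is at most $2n^{-3}\le n^{-2}$. $\square$

*Proof of Theorem 1.* Start with all nodes. While the remaining nodes contain a set $X$ with $\delta(X)\ge k/2$, remove a nonempty subset $H$ that maximizes $\delta(H)-100\sqrt{|H|}$. Then
$$\delta(H)\ge k/2-100\sqrt n\ge2k/5\ge400\sqrt n,$$
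so $H$ is a core. Let $H^*$ be the union of the removed cores.

Every nonempty subset of $V\setminus H^*$ has a node with more than $k/2$ in-neighbours outside it. We can therefore order $V\setminus H^*$ so that each node has more than $k/2$ in-neighbours that are earlier or in $H^*$. Cut the order into blocks $L_1,\dots,L_h$ of size $\lceil k/4\rceil$, the last possibly smaller. Then $h\le4n/k+1$, and each node of a block has at least $k/4$ in-neighbours in $H^*$ and earlier blocks.

Let $L_0$ contain each node of $H^*$ independently with probability $1/3$, and put $r=k/24$. By Lemma 7 and the Chernoff bound, the following hold together with positive probability:

- the conclusion of Lemma 7 holds in every core $H$, with $V_3=H\cap L_0$;
- every node of $H^*$ has at least $r$ in-neighbours in $L_0$;
- for $b\ge1$, every node of $L_b$ has at least $r$ in-neighbours in $L_0\cup\dots\cup L_{b-1}$.

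The direct sum of the core designs is positive on $H^*\setminus L_0$ and serves $L_0$. Since $k\ge1000\sqrt n$, we have $r\ge\max\{4h+4,20\ell\}$. Lemma 4 extends the design to one that is positive on $V$. By Lemma 1, the network is SS herdable. $\square$

## Appendix B. Proof of Theorem 3

The counting step follows the use of sign-pattern bounds for sign rank by Alon, Frankl and Rödl [15].

*The network.* Put $h=800k$, $m=\lfloor(n-k-1)/(kh)\rfloor$ and $M=mh$. Since $n\ge10^6k^2$, we have $m\ge n/(1000k^2)$.

The *root* is a complete positive digraph on $k+1$ nodes, including node 1. For each $a\le m$, take a chain of clusters $C_{a,1},\dots,C_{a,h}$ with $k$ nodes each. Put all leftover nodes in $C_{1,h}$, and let $C_{a,0}$ denote the root.

Let $s\in\{\pm1\}^{m\times h}$ be a matrix chosen below, and put $s_{a,0}=1$. Join every node of $C_{a,t-1}$ to every node of $C_{a,t}$ by an edge of sign $s_{a,t-1}s_{a,t}$. Finally, add positive edges from all last clusters to node 1. The digraph is strongly connected, and every node has at least $k$ in-neighbours.

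*Reachable vectors.* Fix the weights and $B$. Let $J$ consist of node 1 and the nodes with nonzero rows in $B$. Then $|J|\le2n/(10^6k^2)\le m/500$.

Write a reachable vector as a finite sum $x_0=\sum_iA^iBu_i$, and put $x_t=\sum_iA^iBu_{t+i}$. Then $x_t=Ax_{t+1}$ outside $J$, and $x_t=0$ for large $t$. Let $r_t$ be the restriction of $x_t$ to the root.

Suppose that chain $a$ avoids $J$. Let $P_t$ be the matrix of edge magnitudes from $C_{a,t-1}$ to $C_{a,t}$. It is entrywise positive, and
$$x_0|_{C_{a,t}}=s_{a,t}P_t\cdots P_1r_t.$$
With $c_a=\mathbf 1^\top P_h\cdots P_1$, it follows that
$$x_0>0\text{ on }C_{a,t}\quad\Longrightarrow\quad s_{a,t}\,c_ar_t>0. \tag{7}$$
For chains that meet $J$, put $c_a=0$.

*A bilinear parametrization.* Let $A_0$ be the root block of $A$, and let $B_0$ have the columns $e_v$ for the root nodes $v\in J$. Then $r_t=A_0r_{t+1}+B_0u'_t$ for suitable $u'_t$. Since $r_t$ is eventually zero, it always lies in $\mathcal R(A_0,B_0)$.

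Apply Brunovský's theorem on this subspace. It gives positive integers $\kappa_1,\dots,\kappa_b$, with $1\le b\le|J|$ and sum at most $k+1$, and scalar sequences $w_1,\dots,w_b$. In a suitable basis, the coordinates of $r_t$ are $w_i(t+j)$ for $0\le j<\kappa_i$. Hence
$$c_ar_t=\sum_{i=1}^b\sum_{j=0}^{\kappa_i-1}c_{a,i,j}\,w_i(t+j)\qquad(1\le a\le m,\ 1\le t\le h). \tag{8}$$
For fixed $(\kappa_i)$, these are $M$ nonzero quadratic polynomials in the variables $c_{a,i,j}$ and $w_i(t)$. The number of variables is at most
$$m(k+1)+|J|h+(k+1)\le8mk=M/100.$$

*Counting.* There are fewer than $2^{k+1}$ choices of $(\kappa_i)$. By Warren's theorem, the polynomials (8) produce in total at most
$$2^{k+1}(800e)^{M/100}<2^{0.12M}$$
matrices in $\{\pm1\}^{m\times h}$. This family depends only on $n$ and $k$. A Hamming ball of radius $M/4$ has at most $2^{0.82M}$ elements. We can thus choose $s$ to differ from every matrix in the family in more than $M/4$ entries.

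For any weights, inputs and reachable $x_0$, perturb the variables in (8) so that all values become nonzero and no nonzero value changes sign. The resulting sign matrix differs from $s$ in more than $M/4$ entries. At most $M/500$ of these belong to chains that meet $J$. By (7), each of the others gives a cluster containing a nonpositive entry of $x_0$. Their number is at least
$$M/5=160mk\ge n/(7k).\qquad\square$$

## Appendix C. Proof of Theorem 4

We choose a small set $S$ whose signals would serve every node. Disjoint paths and cycles provide some of these signals, at the cost of one driver per path. If no further path or cycle is worth adding, the other nodes of $S$ can be reached in few applications of Lemma 2. This trade-off resembles the chain–antichain duality of Greene and Kleitman [17]. Exponential prices, as in online routing [16], prevent the paths from exhausting an in-neighbourhood.

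Retain exactly $k$ in-neighbours of every node, and put
$$\gamma=12\ell,\qquad R=\lfloor k/(2000\ell^2)\rfloor\ge1.$$

*Step 1: the set $S$.* Put each node in $S$ independently with probability $8\ell/k$, and give it a uniform sign $\tau$. With positive probability:

- $|S|\le16n\ell/k$;
- $|S\cap N(v)|\le16\ell\le k/4$ for every $v$;
- every $v$ has an in-neighbour $\rho(v)\in S$ with $\sigma_{v\rho(v)}=\tau(\rho(v))$.

Indeed, each of these $2n+1$ conditions fails with probability at most $n^{-8/3}$. Fix such a choice.

Put $N'(v)=N(v)\setminus S$. Let $D$ be the subgraph with the edges $j\to v$ for $j\in N'(v)\cup\{\rho(v)\}$. Every edge of $D$ leaving a node $s\in S$ has sign $\tau(s)$.

*Step 2: paths and cycles.* For a family of disjoint paths and cycles of $D$, let $Z$ be its node set and $\nu$ its number of paths. A single node is allowed as a path. Choose the family to maximize
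$$|Z\cap S|-R\nu-\sum_v\mu_v,\qquad\mu_v=\frac1n\exp\Big(\frac{\gamma\,|Z\cap N'(v)|}k\Big). \tag{9}$$
The empty family has value $-1$, so
$$R\nu+\sum_v\mu_v\le2|S|. \tag{10}$$
In particular $n\mu_v\le n^3$, which gives $|Z\cap N'(v)|\le k/4$. Every node therefore has at least $k/2$ in-neighbours outside $S\cup Z$.

Define prices
$$c_j=\frac{2\gamma}k\sum_{v:\,j\in N'(v)}\mu_v.$$
By (10), their sum is at most $4\gamma|S|$.

*Step 3: a reserve.* Let $W$ contain each node outside $S\cup Z$ independently with probability $1/(2\gamma)$. By the Chernoff and Markov inequalities, we can fix $W$ with
$$\frac k{8\gamma}\le|W\cap N(v)|\le\frac k\gamma\quad(v\in V),\qquad\sum_{j\in W}c_j\le8|S|. \tag{11}$$
Put $Y=W\cup(S\setminus Z)$. Give the nodes of $S\setminus Z$ weight $\omega=1$, and each $j\in W$ weight $\omega(j)=-c_j$.

Consider adding a path or cycle $P$ of $D[Y]$ to the family. By (11), each exponent in (9) rises by at most 1. Since $e^z-1\le2z$ on $[0,1]$, the sum $\sum_v\mu_v$ rises by at most $\sum_{j\in P\cap W}c_j$. By maximality, every cycle of $D[Y]$ has weight at most 0, and every path has weight at most $R$. Consequently every walk has weight at most $R$.

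*Step 4: levels.* For $v\in Y$, let $\varphi(v)$ be the maximum of 0 and the weights of all walks in $D[Y]$ that end at an in-neighbour of $v$ in $D[Y]$. Then $0\le\varphi\le R$. For every edge $j\to v$ of $D[Y]$, we have $\varphi(j)+\omega(j)\le\varphi(v)$.

For $\xi\in[0,1)$, put
$$\alpha(v)=\lfloor\varphi(v)+\xi\rfloor,\qquad\beta(v)=\lfloor\varphi(v)+\omega(v)+\xi\rfloor.$$
Then $\alpha(v)\in\{0,\dots,R\}$, and
$$\beta(j)\le\alpha(v)\ \text{ for every edge }j\to v\text{ of }D[Y],\qquad\beta=\alpha+1\ \text{ on }S\setminus Z. \tag{12}$$
For uniform $\xi$ and $v\in W$, the mean of $\alpha(v)-\beta(v)$ is $c_v$. Fix $\xi$ with $\sum_{v\in W}(\alpha(v)-\beta(v))\le8|S|$.

*Step 5: rounds and drivers.* Give each $j\in W$ an independent uniform round $a(j)\in\{0,\dots,R\}$ and an independent uniform sign $\tau(j)$. Put
$$Q=\{v\in W:\beta(v)\le a(v)<\alpha(v)\}.$$
The mean of $|Q|$ is at most $8|S|/R$.

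For a given node $v$, round $a$ and sign $\epsilon$, consider the event that some $j\in W\cap N(v)$ has
$$a(j)=a\quad\text{and}\quad\sigma_{vj}\tau(j)=\epsilon. \tag{13}$$
By (11), it fails with probability at most $\exp(-k/(32\gamma R))\le n^{-5}$. We can thus fix the rounds and signs so that all these events hold and $|Q|\le16|S|/R$.

Make the nodes of $Q$ and the first nodes of the $\nu$ paths drivers. By (10) and $R\ge k/(4000\ell^2)$, their number is at most
$$\frac{18|S|}R\le2\cdot10^6\,\frac{n\ell^3}{k^2}.$$

*Step 6: the design.* By Remark 1, we may give every node of $Q$ a positive loop. We may also close each path by an edge from its last node $j$ to its first node, with sign $\tau(j)$ if $j\in S$ and positive otherwise.

The set $Z$ is now covered by disjoint cycles. Give their edges unit magnitude and take $x_0=\mathbf 1$ on $Z$. This design is positive on $Z$ and has $x_1=\tau$ on $S\cap Z$.

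For $a=0,\dots,R$ in turn, we add the set
$$L_a=\{v\in W:a(v)=a\ge\beta(v)\}\cup\{s\in S\setminus Z:\alpha(s)=a\}.$$
We maintain two properties: the design is positive at all its nodes outside $Q$, and $x_1$ has sign $\tau$ at all its nodes in $S$.

Let $v\in L_a\setminus Q$, so that $\alpha(v)\le a$. By (13), it has an in-neighbour $j\in W$ with $a(j)=a$ and $\sigma_{vj}\tau(j)=\tau(v)$. By (12), $\beta(j)\le a$, so $j\in L_a$. These edges and the loops on $Q\cap L_a$, all with unit magnitude, form a design on $L_a$ with the constant orbit $z_t=\tau$.

The node $v$ is also served already. Either $\rho(v)\in Z$, or (12) gives $\alpha(\rho(v))+1\le\alpha(v)\le a$, so that $\rho(v)$ was added in an earlier round. Lemma 2, with sufficiently small $\varepsilon$, therefore adds $L_a$ and preserves both properties.

After round $R$, the design contains $S$ and hence serves every node outside $Z$. Add all remaining nodes by Lemma 2. The design is positive outside $Q$, and the nodes of $Q$ are drivers. By Lemma 1, the network with the additional drivers is SS herdable. $\square$
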